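\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Normalization effects on the decisions of shallow neural networks\\
and a sharp threshold degree hierarchy}
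\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks with one hidden layer of $N$ units, normalized by $1/N^{\gamma}$ and trained by stochastic gradient descent. All exponents $\gamma\in(1/2,1)$ lead to the same limit. Yu and Spiliopoulos found that the expansion around this limit gains a deterministic term whenever $\gamma$ passes one of the values $\gamma_\nu=1-1/(2\nu)$. We determine exactly what these terms can do for prediction. We first prove a lower bound: if $\gamma<\gamma_{\nu+1}$, then with probability tending to one, the decision at a test input is the sign of a polynomial of degree at most $\nu$ in the training labels, however long the network is trained. We then attain this bound with orthonormal inputs, for smooth activations that are not entire functions. For example, training a tanh network computes a Boolean function, whose bits enter the labels affinely, if and only if $\gamma>1-1/(2D)$, where $D$ is its threshold degree rounded up to an odd number. For skew networks there is no rounding. Thus each of $3/4,5/6,7/8,\ldots$ is a sharp phase transition of test accuracy for some network, and there are no others in $(1/2,1)$.
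\end{abstract}

\section{Introduction}\label{S:Intro}

The behavior of a wide neural network depends on how its output is normalized. Dividing by the square root of the width leads to a kernel method \cite{NTK,Du}, while dividing by the width leads to a nonlinear mean field evolution \cite{ChizatBach,MMN,RVE,SS}. Between these choices lies an interval of normalizations which all share one infinite width limit. The limit therefore cannot tell us whether one of them is more capable than another.

In this paper we show that this interval carries an infinite strict hierarchy, and we identify its levels. We make three contributions. First, we prove a lower bound on the normalization exponent that is needed for a given dependence of the prediction on the training labels. Second, we construct examples that attain the bound. Third, we describe the possible shapes of the limiting test accuracy as a function of the exponent.

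We use the model of Yu and Spiliopoulos \cite{YS}. For $\gamma\in[1/2,1)$ let
\begin{equation*}
g^N_k(x)=\frac{1}{N^{\gamma}}\sum_{i=1}^N C^i_k\,\sigma(W^i_kx),\qquad C^i_k\in\R,\quad W^i_k,x\in\R^d,
\end{equation*}
where $wx$ is the Euclidean inner product. The data are $(x^{(m)},y^{(m)})_{m=1}^M$, and $\hat Y=(y^{(1)},\ldots,y^{(M)})$. At step $k$ an index $m_k$ is drawn uniformly and independently of the past. With $(x_k,y_k)=(x^{(m_k)},y^{(m_k)})$, stochastic gradient descent (SGD) on the square loss reads
\begin{equation}\label{SGD}
\begin{aligned}
C^i_{k+1}&=C^i_k+\frac{\alpha^N}{N^\gamma}\big(y_k-g^N_k(x_k)\big)\sigma(W^i_kx_k),\\
W^i_{k+1}&=W^i_k+\frac{\alpha^N}{N^\gamma}\big(y_k-g^N_k(x_k)\big)C^i_k\sigma'(W^i_kx_k)x_k .
\end{aligned}
\end{equation}
Throughout, the learning rate is the one identified in \cite{YS}, namely $\alpha^N=\alpha/N^{2-2\gamma}$ with $\alpha>0$ fixed. We write $h^N_t=g^N_{\lfloor Nt\rfloor}$, and $\mu^N_t$ is the empirical measure of the pairs $(C^i_k,W^i_k)$ at step $k=\lfloor Nt\rfloor$. Set
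\[
\gamma_\nu=1-\frac1{2\nu},\qquad \nu=1,2,3,\ldots
\]
For $\gamma\in(\gamma_\nu,\gamma_{\nu+1})$, the main conclusion of \cite{YS} is the expansion
\begin{equation}\label{YSexpansion}
h^N_t\approx h_t+\sum_{j=1}^{\nu-1}N^{-j(1-\gamma)}Q^j_t+N^{-(\gamma-1/2)}\times(\text{Gaussian}),
\end{equation}
where $h_t$ and $Q^j_t$ are deterministic and do not depend on $\gamma$. It is proved there for $\nu\le2$ and derived formally for larger $\nu$, on the training inputs and on bounded time intervals. Deeper networks are treated in \cite{YS2}. Both papers report that test accuracy increases with $\gamma$ in experiments. This leads to three questions.
\begin{enumerate}
\item Does anything about the network's predictions change at the points $\gamma_\nu$?
\item How much can be gained, at most, by raising $\gamma$ within $[1/2,1)$?
\item Is there a general theorem behind the observed monotonicity of test accuracy?
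\end{enumerate}

To answer them we regard training as a map from the labels to the sign of the output at a test input. Let the labels be affine functions of bits $z\in\{-1,1\}^n$, for instance the bits themselves. We ask which Boolean functions $F(z)$ this map can compute with probability tending to one. The \emph{threshold degree} $\deg_\pm F$ is the least degree of a real polynomial $q$ with $F(z)q(z)>0$ for all $z$, see \cite{MP}. Under the assumptions of Section \ref{S:Main}, we prove that a nonconstant $F$ satisfies
\begin{equation}\label{Headline}
F\text{ can be computed at normalization }\gamma\quad\Longleftrightarrow\quad \gamma>1-\frac{1}{2D(F)} .
\end{equation}
Here $D(F)=\deg_\pm F$ for skew networks. For symmetric networks, such as tanh networks with Gaussian weights, $D(F)$ is the least odd integer that is at least $\deg_\pm F$.

The lower bound holds because $Q^{j-1}_t$ has degree $j$ in the labels, while the Gaussian term does not depend on the labels and, at a test input, is never trained away. The converse is the harder direction. One has to cancel all the coefficients below a prescribed order and prove that the next one survives, although it is known only through a long recursion. We take orthonormal training inputs and a test input equidistant from them. The coefficients then become polynomials in the moments of the labels. A Fourier argument shows that the $\nu$-th moment does occur at order $\nu$ when $\sigma$ is not entire.

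Several ingredients come from earlier work. That the output scale controls the distance from a linear model is due to Chizat, Oyallon and Bach \cite{COB}, and its interplay with width and with initialization noise was studied in \cite{Geiger}. The recursion that we use is the one of \cite{YS}. It is closely related to the neural tangent hierarchy \cite{HY} and to the expansions of \cite{DG}. It is computed in \cite{RYH} that, to first order in the inverse width, trained predictions are cubic in the labels. A similar ladder of exponents appears in \cite{Moniri}, where the size of one gradient step determines the degree of the features of the \emph{input} that are learned in a high-dimensional limit. To our knowledge, neither direction of \eqref{Headline} was known, nor was any infinite sequence of separations in test accuracy among the normalizations $\gamma\in(1/2,1)$.

Section \ref{S:Main} contains the assumptions and the statements. Section \ref{S:Compare} relates them to the two endpoint normalizations. Section \ref{S:Discussion} gives explicit examples and describes the scope of the results, and Section \ref{S:Conclusions} concludes. All proofs are in the appendix. Appendix \ref{A:Expansion} proves the form of \eqref{YSexpansion} that we need, Appendix \ref{A:Lower} proves the lower bound, and Appendices \ref{A:Moments} and \ref{A:Generic} contain the two constructions.

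\section{Assumptions, notation and main results}\label{S:Main}

Write $\theta=(c,w)$, $\phi_x(\theta)=c\sigma(wx)$, $\phi_m=\phi_{x^{(m)}}$ and $\phi=(\phi_1,\ldots,\phi_M)$. A \emph{query} is a finite linear combination $\psi=\sum_l b_l\phi_{\bar x_l}$, and the network's answer to it is
\[
h^N_t(\psi)=\sum_l b_l\,h^N_t(\bar x_l)=N^{1-\gamma}\ip{\psi,\mu^N_t}.
\]
The basic examples are the output at one test input and the difference of the outputs at two test inputs. The data and the query do not depend on $N$.

\begin{assumption}\label{ass1}
\begin{enumerate}
\item[(i)] $\sigma\in C^\infty(\R)$, and each derivative of $\sigma$ of order at least one is bounded.
\item[(ii)] The pairs $(C^i_0,W^i_0)$ are i.i.d.\ copies of $(C,W)\sim\mu_0$, with $C$ and $W$ independent. The variable $C$ has moments of all orders, $\E C=0$ and $\E C^2>0$. If $\sigma$ is unbounded, then $W$ also has moments of all orders.
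\item[(iii)] The functions $\phi_1,\ldots,\phi_M,\psi$ are linearly independent in $L^2(\mu_0)$.
\end{enumerate}
\end{assumption}

Part (iii) makes the limiting kernel positive definite and says that the query is new. For $\sigma=\tanh$ and $W$ of full support it holds whenever $b\neq0$ and the training and test inputs are nonzero and distinct up to sign \cite{Sussmann}. The lower bound needs only Assumption \ref{ass1}. The constructions also use the following.

\begin{assumption}\label{ass2}
The vector $W$ is standard Gaussian, and $\sigma$ is not the restriction to $\R$ of an entire function.
\end{assumption}

The activations tanh, logistic sigmoid, arctan, softplus and SiLU satisfy the conditions on $\sigma$ in both assumptions. Let $\sigma_e$ and $\sigma_o$ be the even and odd parts of $\sigma$. We call the network
\begin{itemize}
\item \emph{symmetric} if $C$ has a symmetric law, or if $\sigma$ is odd and $W$ has a symmetric law;
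\item \emph{skew} if $\sigma_e$ is not constant and $\E C^j\ne0$ for all $j\ge2$.
\end{itemize}
A skew example within the setting of \cite{YS} is $\sigma(u)=\tanh(u+1)$ with $\P(C=2)=1/3$ and $\P(C=-1)=2/3$.

Define the operators $L_m$ and the symmetric positive definite matrix $A$ by
\[
L_mf=\frac{\alpha}{M}\nabla\phi_m\cdot\nabla f,\qquad A_{m'm}=\ip{L_m\phi_{m'},\mu_0}.
\]
For $y\in\mathbb{C}^M$ set $l^0_t(f)=\ip{f,\mu_0}$ and $R^1_t=e^{-At}y$. Let $D^j_t$ be the matrix with entries $l^j_t(L_m\phi_{m'})$, and define recursively
\begin{equation}\label{Recursion}
l^j_t(f)=\sum_{i=1}^{j}\sum_{m=1}^M\int_0^tR^i_s(m)\,l^{j-i}_s(L_mf)\,ds\quad(j\ge1),\qquad
R^j_t=-\sum_{i=1}^{j-1}\int_0^te^{-A(t-s)}D^{j-i}_sR^i_s\,ds\quad(j\ge2).
\end{equation}
We write $l^j_t(f;y)$ to display the dependence on $y$. The function
\[
P^j_t(y)=l^j_t(\psi;y)
\]
is a real homogeneous polynomial of degree $j$, and its coefficients are continuous in $t\in[0,\infty]$. For $\psi=\phi_x$, the numbers $P^1_t(\hat Y)$ and $P^{j+1}_t(\hat Y)$ are the coefficients $h_t(x)$ and $Q^j_t(x)$ of \cite{YS}. Finally, write $P^1_t(y)=\beta_t\cdot y$ and put
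\[
\eps=N^{-(1-\gamma)},\qquad G^N_t=\sqrt N\ip{\psi-\beta_t\cdot\phi,\mu^N_0},\qquad \Sigma_t^2=\ip{(\psi-\beta_t\cdot\phi)^2,\mu_0}.
\]
The variable $G^N_t$ does not depend on the labels. We denote the standard normal distribution function by $\Phi$.

Our tool is a version of \eqref{YSexpansion} that holds at test inputs, to every order and uniformly in time.

\begin{proposition}\label{P:Expansion}
Let Assumption \ref{ass1} hold. Let $\gamma\in[1/2,1)$ be fixed, or let it vary with $N$ in such a way that $\eps\to0$. For every fixed $p\ge1$,
\begin{equation}\label{Expansion}
\sup_{t\ge0}\Big|N^{\gamma-1/2}h^N_t(\psi)-\sum_{j=1}^p\sqrt N\eps^jP^j_t(\hat Y)-G^N_t\Big|=O_P\big(\sqrt N\eps^{p+1}+\eps\big).
\end{equation}
Moreover $\inf_t\Sigma_t>0$, and $\sup_{t,a}|\P(G^N_t\le a)-\Phi(a/\Sigma_t)|\to0$.
\end{proposition}

An \emph{experiment} on $n$ bits consists of training inputs in some $\R^d$, an affine map $z\mapsto\hat Y(z)$ on $\{-1,1\}^n$, and a query satisfying Assumption \ref{ass1}(iii). It also includes deterministic training times $t_N\ge0$ and cutoffs $\vartheta_N\in\R$ that do not depend on $z$. Its decision, and its accuracy for a function $F:\{-1,1\}^n\to\{-1,1\}$, are
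\[
\CD^N(z)=\sign\big(h^N_{t_N}(\psi)-\vartheta_N\big),\qquad \Acc^N(F)=2^{-n}\sum_z\P\big(\CD^N(z)=F(z)\big),
\]
where the network is trained on $\hat Y(z)$. The experiment \emph{computes} $F$ if $\Acc^N(F)\to1$. Let
\[
\agr_\nu(F)=\max_{\deg q\le\nu}2^{-n}\,\#\{z:F(z)q(z)>0\}.
\]
For a symmetric network let $D(F)$ be the least odd integer that is at least $\deg_\pm F$. For any other network let $D(F)=\deg_\pm F$. Our first main result is the lower bound.

\begin{theorem}\label{T:Lower}
Let Assumption \ref{ass1} hold, fix $\gamma\in[\gamma_\nu,\gamma_{\nu+1})$, and consider any experiment.
\begin{enumerate}
\item[(a)] Use the same initial parameters and the same indices $m_k$ for all $z$. With probability tending to one, the function $\CD^N$ takes values in $\{-1,1\}$ and has threshold degree at most $\nu$. Consequently
\[
\limsup_{N\to\infty}\Acc^N(F)\le\agr_\nu(F)\qquad\text{for every }F.
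\]
For a symmetric network, $\nu$ may be replaced by the largest odd integer not exceeding it.
\item[(b)] If the experiment computes a nonconstant $F$, then $\gamma>\gamma_{D(F)}$.
\end{enumerate}
\end{theorem}

We turn to the examples. Let $e_0,\ldots,e_M$ be the standard basis of $\R^{M+1}$, and take $x^{(m)}=e_m$ for $1\le m\le M$. For a block $B\subset\{1,\ldots,M\}$ and parameters $\rho\neq0$, $\eta>0$, define a test input and the power sums of the labels by
\[
x_B=\rho\sum_{m\in B}e_m+\eta e_0,\qquad p_j(B)=\sum_{m\in B}\big(y^{(m)}\big)^j .
\]
Our second main result says that the network detects the $\nu$-th moment of its labels exactly when $\gamma>\gamma_\nu$.

\begin{theorem}\label{T:Moments}
Let Assumptions \ref{ass1}(i)--(ii) and \ref{ass2} hold. Let $\nu\ge2$, $|B|\ge\nu$ and $t_N\to t\in(0,\infty]$. Consider one of the following cases.

\smallskip\noindent Case 1. The network is symmetric and $\nu$ is odd. Either $B=\{1,\ldots,M\}$ or $\sigma$ is odd. The labels satisfy $p_j(B)=0$ for all odd $j<\nu$. Put $\psi=\phi_{x_B}$ and $\Delta=p_\nu(B)$.

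\smallskip\noindent Case 2. The network is skew, and the complement $B'$ of $B$ has the same size as $B$. The labels satisfy $p_j(B)=p_j(B')$ for all $j<\nu$. Put $\psi=\phi_{x_B}-\phi_{x_{B'}}$ and $\Delta=p_\nu(B)-p_\nu(B')$.

\smallskip\noindent Then Assumption \ref{ass1}(iii) holds. For Lebesgue almost every $(\rho,\eta)$ there is a number $\kappa_t\ne0$, independent of the labels, such that whenever $\Delta\neq0$,
\begin{equation}\label{Profile}
\P\big(h^N_{t_N}(\psi)>0\big)=\Phi\Big(\frac{\kappa_t\Delta}{\Sigma_t}\,N^{\nu(\gamma-\gamma_\nu)}\Big)+o(1).
\end{equation}
Here $\gamma$ may vary with $N$ as in Proposition \ref{P:Expansion}. In particular, the sign of the answer is asymptotically a fair coin for fixed $\gamma<\gamma_\nu$, and it converges in probability to $\sign(\kappa_t\Delta)$ for fixed $\gamma>\gamma_\nu$.
\end{theorem}

Every polynomial in $z$ of degree at most $\nu$ occurs as $\Delta$ for suitable affine labels. The two theorems therefore match.

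\begin{corollary}\label{C:Sharp}
Fix $\sigma$ and the law of $C$ so that Assumptions \ref{ass1}(i)--(ii) and \ref{ass2} hold and the network is symmetric or skew. Let $F$ be nonconstant and $\gamma\in[1/2,1)$.
\begin{enumerate}
\item[(a)] Some experiment computes $F$ if and only if $\gamma>1-1/(2D(F))$.
\item[(b)] If $\gamma\in(\gamma_\nu,\gamma_{\nu+1})$, the maximum of $\limsup_N\Acc^N(F)$ over all experiments is $\agr_\nu(F)$, with $\nu$ rounded down to an odd integer in the symmetric case.
\end{enumerate}
Optimal experiments can be chosen with orthonormal training inputs, zero cutoffs, and any prescribed times $t_N\to t\in(0,\infty]$. They use one test input in the symmetric case and at most two in the skew case.
\end{corollary}

Neither the special geometry nor the special labels are essential. If the query may combine finitely many test outputs, the bound is attained on almost every set of training inputs, with the bits themselves as labels.

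\begin{theorem}\label{T:Generic}
Let $\sigma$ be tanh or the logistic sigmoid. Let Assumptions \ref{ass1}(ii) and \ref{ass2} hold, and let the network be symmetric. Suppose that $x^{(1)},\ldots,x^{(M)}\in\R^d$ are linearly independent over $\mathbb{Q}$. Fix $t\in(0,\infty)$ and an odd $\nu$. For any real homogeneous polynomials $q_1,q_3,\ldots,q_\nu$ on $\R^M$ of degrees $1,3,\ldots,\nu$, some of which may be zero, there is a query satisfying Assumption \ref{ass1}(iii) such that
\[
P^j_t=q_j\qquad\text{for }j=1,3,\ldots,\nu .
\]
Consequently, with these inputs and the labels $\hat Y(z)=(z_1,\ldots,z_{M-1},1)$, a nonconstant $F$ is computed by some query if and only if $\gamma>\gamma_{D(F)}$.
\end{theorem}

Our last result concerns ordinary test accuracy. Fix the training data and a time $t\in(0,\infty)$. Take a finite test set with labels $\pm1$ such that $\psi=\phi_x$ satisfies Assumption \ref{ass1}(iii) for each test input $x$. Let $a^N(\gamma)$ be the expected fraction of test inputs at which $\sign h^N_t$ equals the label.

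\begin{corollary}\label{C:Staircase}
Under Assumption \ref{ass1} there are rational numbers $J_1,J_2,\ldots$, only finitely many of them nonzero, such that $\sum_j|J_j|\le1/2$ and
\[
\lim_{N\to\infty}a^N(\gamma)=\frac12+\sum_{j:\,\gamma_j<\gamma}J_j\qquad\text{for all }\gamma\in(1/2,1)\setminus\{\gamma_2,\gamma_3,\ldots\}.
\]
For a symmetric network, $J_j=0$ for even $j$. Conversely, for $\sigma=\tanh$ and standard Gaussian $W$, every sequence with all these properties arises from some training set and test set.
\end{corollary}

\section{Comparisons to the kernel and mean field normalizations}\label{S:Compare}

\subsection{The case $\gamma=1/2$}
At $\gamma=1/2$ the limit is a kernel predictor started from a Gaussian function \cite{NTK}. It is affine in the labels, and so it sits at the lowest level of the hierarchy. The finite width corrections of \cite{HY,DG,RYH} are nonlinear in the labels, but at this normalization they are smaller than the initialization noise.

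Many separations between kernel methods and trained networks are known, see for example \cite{GMMM,DM,Barzilai}. They concern approximation error or sample complexity as the problem grows. Closer to our fixed data setting, Lippl and Stachenfeld \cite{LS} identify compositional tasks on which kernel models cannot generalize, and Tong and Pehlevan \cite{TP} study how the output scale affects an equality task. These works contrast a kernel regime with a feature learning regime. Corollary \ref{C:Sharp} separates infinitely many classes of networks that all converge to the same kernel predictor.

\subsection{The case $\gamma=1$}
Training at normalization $\gamma$ on the labels $\hat Y$ moves the parameters exactly as training at $\gamma=1$ on the labels $\eps\hat Y$, see \eqref{Rescaled} below. This is the rescaling of \cite{COB}. Our theorems therefore also describe mean field networks with small labels: degree $\nu$ becomes available when the labels are much larger than $N^{-1/(2\nu)}$.

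It is suggested in \cite{YS} that the mean field case might be studied by letting $\gamma\to1$. No fixed $\gamma<1$ computes all Boolean functions, by Theorem \ref{T:Lower}. On the other hand, \eqref{Profile} and the proof of Corollary \ref{C:Sharp} show that every Boolean function can be computed once $\gamma\to1$ with $N^{1-\gamma}\to\infty$. We make no claim about $\gamma=1$ with labels of order one.

\section{Further discussion of the theoretical results and examples}\label{S:Discussion}

The following observations illustrate the results of Section \ref{S:Main}.
\begin{itemize}
\item Very small data sets already show the transitions. Train a tanh network on three orthonormal inputs with labels $(1,1,-2)$. Then $p_1=0$ and $p_3=-6$, so the sign of the output at almost every $x_B$ changes from random to deterministic at $\gamma=5/6$. The five labels $(1,5,9,-7,-8)$ have $p_1=p_3=0$ and $p_5=12600$, and the transition moves to $\gamma=9/10$. Such lists are familiar from the Prouhet--Tarry--Escott problem \cite{BI}.
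\item These transitions have width $1/\log N$. At $\gamma=\gamma_\nu+s/\log N$, the limit in \eqref{Profile} is $\Phi(\kappa_t\Delta e^{\nu s}/\Sigma_t)$.
\item The parity $z_1\cdots z_n$ has threshold degree $n$ \cite{MP}, so the hierarchy is strict. For $\nu<n$, a polynomial of degree $\nu$ fails to have the sign of the parity on at least $\sum_{i\le(n-\nu-1)/2}\binom ni$ points \cite{ABFR}. Hence the limiting accuracy on parity is at most $\frac12+O\big(1/((1-\gamma)\sqrt n)\big)$, for every activation, initial law and experiment covered by Assumption \ref{ass1}.
\item The jumps in Corollary \ref{C:Staircase} can have either sign. The monotonicity observed in \cite{YS,YS2} therefore cannot be proved without an assumption that ties the test labels to the training labels.
\end{itemize}

The scope of the results is as follows. As in \cite{YS}, the data are fixed while $N\to\infty$. A decision of degree $\nu$ is made with a margin of order $N^{-(\nu-1)(1-\gamma)}$, so the hierarchy is visible in classification accuracy and not in the limiting square loss. The lower bound uses the noise of the initial output, and it does not cover networks from which that output has been subtracted. The constructions do not cover entire activations such as sine or erf, although the lower bound does.

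\section{Conclusions}\label{S:Conclusions}
The points $\gamma_\nu$ at which the expansion of \cite{YS} changes form are exactly the points of $(1/2,1)$ at which limiting test accuracy can jump. Between two consecutive points, the decisions available to a wide network are the polynomial threshold functions of the labels of one fixed degree. Longer training does not raise this degree, and orthonormal inputs already attain it. It remains open how the picture changes when the data set grows with $N$, and what replaces it at $\gamma=1$.

\appendix

\section{Proof of Proposition \ref{P:Expansion}: Uniform Expansion of the Network Output}\label{A:Expansion}

The letter $K$ denotes finite constants that do not depend on $N$ or on time. Let $V(\theta)=1+|c|+|w|$ if $W$ has moments of all orders. Otherwise $\sigma$ is bounded, and we let $V(\theta)=1+|c|$. In both cases $V$ is convex and Lipschitz, all its moments under $\mu_0$ are finite, and $|\nabla\phi_m|\le KV$.

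Let $\CS$ be the class of smooth functions $f$ such that $f$ and each of its derivatives are bounded by a multiple of some power of $V$. It contains all queries and is stable under the $L_m$. For $f\in\CS$ we have $\ip{f,\mu^N_0-\mu_0}=O_P(N^{-1/2})$. Also $\ip{\phi_x,\mu_0}=0$. Since
\[
v\cdot Av\ge\frac\alpha M\,\E\Big(\sum_mv_m\sigma(Wx^{(m)})\Big)^2,
\]
the least eigenvalue $\lambda_0$ of $A$ is positive.

Write $\|\cdot\|_1$ for the norm of $L^1([0,\infty))$. Convolution with $e^{-At}$ is bounded on this space. By induction in \eqref{Recursion}, $R^j$ and $l^j(f)$ are therefore real homogeneous polynomials of degree $j$ in $y$, the coefficients of $R^j$ lie in $L^1$, and those of $l^j(f)$ are continuous on $[0,\infty]$. In particular
\begin{equation}\label{CoefBounds}
\|R^j\|_1\le K|y|^j,\qquad \sup_t|l^j_t(f)|\le K|y|^j .
\end{equation}

With $\theta^i_k=(C^i_k,W^i_k)$, the iteration \eqref{SGD} becomes
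\begin{equation}\label{Rescaled}
\theta^i_{k+1}=\theta^i_k+\frac\alpha N\,r_k(m_k)\nabla\phi_{m_k}(\theta^i_k),\qquad r_k=\eps\hat Y-\ip{\phi}_k,
\end{equation}
where $\ip{f}_k=N^{-1}\sum_if(\theta^i_k)$. Since $\eps\ge N^{-1/2}$, we have $r_0=O_P(\eps)$. Let $\CF_k$ be generated by the initial parameters and $m_0,\ldots,m_{k-1}$, and let $\E_0=\E[\,\cdot\,|\CF_0]$.

\subsection{A Priori Bounds}
We use the usual stopping argument for lazy training \cite{Du,COB}. For $\delta\in(0,1]$, to be chosen below, define the stopping time
\[
\tau=\min\Big\{k:\ \frac1N\sum_{j\le k}|r_j|>\delta\Big\}.
\]
By \eqref{Rescaled}, $|\theta^i_{k+1}-\theta^i_k|\le K|r_k|V(\theta^i_k)/N$, and so $V(\theta^i_{k+1})\le(1+K|r_k|/N)V(\theta^i_k)$. Hence $V(\theta^i_k)\le KV(\theta^i_0)$ and $|\theta^i_k-\theta^i_0|\le K\delta V(\theta^i_0)$ for $k\le\tau$, with $K$ independent of $\delta$. For $f\in\CS$, Taylor's formula gives
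\begin{equation}\label{Increment}
\ip{f}_{k+1}-\ip{f}_k=\frac1N\sum_mr_k(m)\ip{L_mf}_k+\chi_k(f)+\zeta_k(f),
\end{equation}
where $\zeta_k(f)$ is the second order remainder and
\[
\chi_k(f)=\frac1N\Big(Mr_k(m_k)\ip{L_{m_k}f}_k-\sum_mr_k(m)\ip{L_mf}_k\Big)
\]
is a martingale difference. There is a variable $\Gamma_f=K\ip{V^{K}}_0$, with $K$ depending on $f$ but not on $\delta$, such that for $k<\tau$,
\begin{equation}\label{Apriori}
\sum_m|\ip{L_mf}_k|\le\Gamma_f,\quad |\ip{f}_k-\ip{f}_0|\le\delta\Gamma_f,\quad |\chi_k(f)|\le\frac{\Gamma_f|r_k|}N,\quad |\zeta_k(f)|\le\frac{\Gamma_f|r_k|^2}{N^2}.
\end{equation}
By the law of large numbers, $\Gamma_f$ converges in probability to a constant.

\begin{lemma}\label{L:Decay}
There are $\delta>0$ and events $\Omega_N\in\CF_0$ with $\P(\Omega_N)\to1$ on which
\begin{equation}\label{Decay}
\E_0\big[|r_k|^2\mathbf 1_{k\le\tau}\big]\le e^{-\lambda_0k/(4N)}|r_0|^2\qquad\text{for all }k.
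\end{equation}
Moreover $\P(\tau=\infty)\to1$, $N^{-1}\sum_k|r_k|=O_P(\eps)$ and $N^{-1}\sum_k|r_k|^2=O_P(\eps^2)$.
\end{lemma}
\begin{proof}
Let $A_k$ be the symmetric matrix with entries $\ip{L_m\phi_{m'}}_k$. Let $\Gamma$ be the sum of the $\Gamma_f$ over the functions $f=\phi_m$ and $f=L_m\phi_{m'}$. Choose $K_0$ larger than the limit of $\Gamma$, and then $\delta$ with $M\delta K_0\le\lambda_0/4$. Put
\[
\Omega_N=\{\Gamma\le K_0,\ \|A_0-A\|\le\lambda_0/4\}.
\]
On $\Omega_N\cap\{k<\tau\}$ we have $A_k\ge\lambda_0/2$ by \eqref{Apriori}, and also $|r_k|/N\le\delta$. Thus in
\[
r_{k+1}=r_k-N^{-1}A_kr_k-\chi_k(\phi)-\zeta_k(\phi)
\]
we have $|\zeta_k(\phi)|\le\lambda_0|r_k|/(4N)$ and $|r_{k+1}-r_k|\le K|r_k|/N$. It follows that
\[
\E\big[|r_{k+1}|^2\,\big|\,\CF_k\big]\le\Big(1-\frac{\lambda_0}N+\frac{\lambda_0}{2N}+\frac K{N^2}\Big)|r_k|^2 .
\]
Iteration gives \eqref{Decay} for large $N$, and for the remaining $N$ we redefine $\Omega_N=\emptyset$. By \eqref{Decay}, on $\Omega_N$ we have $\E_0[N^{-1}\sum_{k\le\tau}|r_k|^a]\le K|r_0|^a$ for $a=1,2$. Markov's inequality gives $\P(\tau<\infty\,|\,\CF_0)\le K|r_0|/\delta$ there. The remaining claims follow from $r_0=O_P(\eps)$ and $\eps\to0$.
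\end{proof}

\subsection{Bounds for Remainder Terms}
Write $r^N_t=r_{\lfloor Nt\rfloor}$ and $A^N_t=A_{\lfloor Nt\rfloor}$.

\begin{lemma}\label{L:Integral}
For $f\in\CS$ we have
\begin{align}
\ip{f,\mu^N_t-\mu^N_0}&=\sum_m\int_0^tr^N_s(m)\ip{L_mf,\mu^N_s}ds+E_t(f),\label{IntF}\\
r^N_t&=e^{-At}r_0-\int_0^te^{-A(t-s)}(A^N_s-A)r^N_s\,ds-\tilde E_t,\label{IntR}
\end{align}
where $\sup_t|E_t(f)|$ and $\|\tilde E\|_1$ are $O_P(\eps N^{-1/2})$.
\end{lemma}
\begin{proof}
It suffices to work on $\Omega_N\cap\{\tau=\infty\}$. When taking expectations we replace $\chi_k$ by the martingale difference $\chi_k\mathbf 1_{k<\tau}$, which agrees with it on this event. Summing \eqref{Increment} gives \eqref{IntF} with
\[
E_t(f)=\sum_{k<\lfloor Nt\rfloor}\big(\chi_k(f)+\zeta_k(f)\big)+U_t(f),\qquad |U_t(f)|\le\Gamma_f|r^N_t|/N,
\]
where $U_t$ accounts for the incomplete last step. By Doob's inequality and \eqref{Decay}, the supremum of the martingale has conditional second moment at most $K\Gamma_f^2|r_0|^2/N$. By Lemma \ref{L:Decay}, $\sum_k|\zeta_k(f)|=O_P(\eps^2/N)$ and
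\[
\sup_t|U_t(f)|\le\frac{\Gamma_f}N\Big(\sum_k|r_k|^2\Big)^{1/2}=O_P(\eps N^{-1/2}),\qquad \|U(f)\|_1=O_P(\eps/N).
\]
This proves the bound on $E(f)$.

For $f=\phi$, equation \eqref{IntF} reads $r^N_t=r_0-\int_0^tA^N_sr^N_s\,ds-E_t(\phi)$. Variation of constants gives \eqref{IntR} with $\tilde E_t=E_t(\phi)-\int_0^tAe^{-A(t-s)}E_s(\phi)\,ds$, that is,
\[
\tilde E_t=\sum_{k<\lfloor Nt\rfloor}e^{-A(t-(k+1)/N)}\big(\chi_k(\phi)+\zeta_k(\phi)\big)+U_t(\phi)-\int_0^tAe^{-A(t-s)}U_s(\phi)\,ds .
\]
The terms containing $\zeta$ and $U$ have $L^1$ norm at most $K\sum_k|\zeta_k(\phi)|+K\|U(\phi)\|_1=O_P(\eps/N)$. By orthogonality and \eqref{Decay}, the term containing $\chi$ has conditional second moment at most
\[
\frac{K|r_0|^2}{N^2}\sum_{k<\lfloor Nt\rfloor}e^{-2\lambda_0(t-(k+1)/N)}e^{-\lambda_0k/(4N)}\le\frac{K|r_0|^2}Ne^{-\lambda_0t/4}.
\]
Taking square roots and integrating in $t$ completes the proof.
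\end{proof}

\subsection{Proof of Proposition \ref{P:Expansion}}
Evaluate $R^j$ and $l^j$ at the random vector $y=r_0$, and put $\omega_p=\eps^{p+1}+\eps N^{-1/2}$. We claim that for every $p\ge0$ and $f\in\CS$,
\begin{equation}\label{Induction}
\Big\|r^N-\sum_{j=1}^pR^j\Big\|_1=O_P(\omega_p),\qquad \sup_t\Big|\ip{f,\mu^N_t-\mu^N_0}-\sum_{j=1}^pl^j_t(f)\Big|=O_P(\omega_p).
\end{equation}
For $p=0$ this follows from Lemma \ref{L:Decay}, \eqref{Apriori} and \eqref{IntF}. Suppose that it holds for $p-1$. Then, uniformly in $t$,
\[
\ip{f,\mu^N_t-\mu_0}=\sum_{j=1}^{p-1}l^j_t(f)+O_P(\eps^p+N^{-1/2}).
\]
Multiplying by $r^N$ and using \eqref{CoefBounds}, we get
\begin{equation}\label{Product}
\Big\|r^N(m)\ip{f,\mu^N-\mu_0}-\sum_{i,j\ge1,\ i+j\le p}R^i(m)\,l^j(f)\Big\|_1=O_P(\omega_p).
\end{equation}
Indeed, the error in the second factor costs $\|r^N\|_1O_P(\eps^p+N^{-1/2})$. Replacing $r^N$ by its expansion of order $p-1$ costs $O_P(\eps\,\omega_{p-1})$. The discarded products have degree at least $p+1$ and cost $O_P(\eps^{p+1})$.

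Insert \eqref{Product}, for the functions $L_m\phi_{m'}$, into \eqref{IntR}. By \eqref{Recursion} this gives the first bound in \eqref{Induction}. In \eqref{IntF}, split $\ip{L_mf,\mu^N_s}$ into $\ip{L_mf,\mu_0}$ and $\ip{L_mf,\mu^N_s-\mu_0}$. Apply the bound just proved to the first part and \eqref{Product} to the second. This gives the second bound in \eqref{Induction} and closes the induction.

Now take $f=\psi$. Since $r_0=\eps\hat Y-\ip{\phi,\mu^N_0}$, we have, uniformly in $t$,
\[
P^1_t(r_0)=\eps P^1_t(\hat Y)-\beta_t\cdot\ip{\phi,\mu^N_0},\qquad P^j_t(r_0)=\eps^jP^j_t(\hat Y)+O_P(\eps N^{-1/2})\quad(j\ge2).
\]
Because $N^{\gamma-1/2}h^N_t(\psi)=\sqrt N\ip{\psi,\mu^N_t}$, this proves \eqref{Expansion}.

Finally, $\Sigma_t$ is at least the distance in $L^2(\mu_0)$ from $\psi$ to the span of the $\phi_m$, which is positive. The variable $G^N_t$ is a normalized sum of centered i.i.d.\ variables. Their third absolute moments are bounded in $t$ because $\beta_t$ is bounded. The Berry--Esseen theorem gives the last assertion. \qed

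\section{Proof of Theorem \ref{T:Lower}: The Lower Bound}\label{A:Lower}

We first record how symmetries act on the coefficients.

\begin{lemma}\label{L:Symmetry}
Let $T(c,w)=(\pm c,Ow)$, with $O$ orthogonal, preserve $\mu_0$. Suppose that $\phi\circ T=\Pi\phi$ for an orthogonal matrix $\Pi$. Then for all $f\in\CS$, all $j$, all $t$ and all $y\in\mathbb{C}^M$,
\[
l^j_t(f;\Pi y)=l^j_t(f\circ T;y).
\]
In particular, for a symmetric network $P^j_t=0$ for all even $j$.
\end{lemma}
\begin{proof}
Put $L_v=\sum_mv_mL_m$. Since $T$ and $\Pi$ are orthogonal, $(L_{\Pi v}f)\circ T=L_v(f\circ T)$. The claim holds for $j=0$. If it holds for an index $i$, then the formula $D^i_t(y)v=l^i_t(L_v\phi;y)$ gives $D^i_t(\Pi y)\Pi=\Pi D^i_t(y)$. In particular $A=D^0_t$ commutes with $\Pi$. If the claim holds for all $i<j$, the recursion for $R$ therefore gives $R^i_t(\Pi y)=\Pi R^i_t(y)$ for $i\le j$. The recursion for $l$ then gives the claim for $j$.

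For a symmetric network take $T(c,w)=(-c,w)$ or $T(c,w)=(c,-w)$, according to the case. Then $\Pi=-I$ and $\psi\circ T=-\psi$, so $P^j_t(-y)=-P^j_t(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lower}]
For $p\geq0$ define
\[
q^p_N(z)=-N^{\gamma-1/2}\vartheta_N+\sum_{j=1}^p\sqrt N\eps^jP^j_{t_N}\big(\hat Y(z)\big).
\]
This is a deterministic polynomial of degree at most $p$. If the network is symmetric and $p\ge2$ is even, its degree is at most $p-1$.

(a) Since $\gamma<\gamma_{\nu+1}$, we have $\sqrt N\eps^{\nu+1}\to0$. By Proposition \ref{P:Expansion}, for each of the finitely many $z$,
\[
N^{\gamma-1/2}\big(h^N_{t_N}(\psi)-\vartheta_N\big)=q^\nu_N(z)+G^N_{t_N}+o_P(1),
\]
and $\P(|q^\nu_N(z)+G^N_{t_N}|\le s)\le Ks+o(1)$ for every $s>0$. Let $N\to\infty$ and then $s\to0$. With probability tending to one,
\[
\CD^N(z)=\sign\big(q^\nu_N(z)+G^N_{t_N}\big)\neq0\qquad\text{for all }z .
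\]
The variable $G^N_{t_N}$ is the same for all $z$, so it changes only the constant term of the polynomial. This proves the bound on the threshold degree. On this event $\CD^N$ agrees with $F$ on at most a fraction $\agr_\nu(F)$ of the cube, and taking expectations bounds $\Acc^N(F)$. The symmetric case is identical, with the smaller degree.

(b) Let $D=D(F)$ and suppose that $\gamma\le\gamma_D$. Then $\sqrt N\eps^D\le1$, and Proposition \ref{P:Expansion} with $p=D$ gives
\[
N^{\gamma-1/2}\big(h^N_{t_N}(\psi)-\vartheta_N\big)=q^{D-1}_N(z)+b_N(z)+G^N_{t_N}+o_P(1)
\]
with $b_N$ deterministic and $|b_N|\le K$. Whether or not the network is symmetric, the degree of $q^{D-1}_N$ is less than $\deg_\pm F$. So there is $z_N$ with $F(z_N)q^{D-1}_N(z_N)\le0$. The probability of an error at $z_N$ is at least $\Phi(-(K+1)/\inf_t\Sigma_t)+o(1)$. Hence $\Acc^N(F)$ does not tend to one.
\end{proof}

\section{Proof of Theorem \ref{T:Moments}: Orthonormal Inputs}\label{A:Moments}

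Here $w=(w_0,\ldots,w_M)$ and $\phi_m=c\sigma(w_m)$. The function $\sigma$ is not affine, so the $\phi_m$ are linearly independent and $\partial_{w_0}\psi\not\equiv0$ in both cases. No $\phi_m$ depends on $w_0$, and $W$ has full support. Thus Assumption \ref{ass1}(iii) holds. Below, $Z$ is a standard normal variable.

\subsection{Cancellation of the Lower Order Terms}

\begin{lemma}\label{L:PowerSums}
There is a real number $\kappa_t$ such that, for all real or complex labels $y$ satisfying the constraints of Theorem \ref{T:Moments},
\[
P^j_t(y)=0\quad(j<\nu),\qquad P^\nu_t(y)=\kappa_t\Delta .
\]
This holds for every $t\in[0,\infty]$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{L:Symmetry} to permutations and sign changes of $w_1,\ldots,w_M$, and we use that symmetric polynomials are polynomials in the power sums.

\emph{Case 1.} The polynomial $P^j_t$ is odd, and it is symmetric in the labels of $B$. If $m\notin B$, then $\sigma$ is odd, and changing the sign of $w_m$ shows that $P^j_t$ is even in $y_m$. So $P^j_t$ is odd in the labels of $B$ taken jointly. It is therefore a linear combination of terms of the form
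\[
p_{i_1}(B)\cdots p_{i_a}(B)\times(\text{a monomial in the other labels}),\qquad i_1+\cdots+i_a\text{ odd}.
\]
Each term contains a power sum of odd index. For $j\le\nu$ this index is less than $\nu$, unless the term is $p_\nu(B)$ itself.

\emph{Case 2.} The polynomial $P^j_t$ is symmetric within each block and changes sign when the blocks are exchanged. So it is a polynomial in $(p_i(B))_{i\le j}$ and $(p_i(B'))_{i\le j}$, homogeneous of degree $j$ when $p_i$ has weight $i$, which we may take antisymmetric in these two lists. For $j<\nu$ the lists coincide and it vanishes. For $j=\nu$ it is a multiple of $p_\nu(B)-p_\nu(B')$ plus an antisymmetric polynomial in the lower power sums, and the latter vanishes.
\end{proof}

\subsection{The Leading Term Does Not Vanish}

For a word $I=(m_1,\ldots,m_a)$ write $|I|=a$ and $L_I=L_{m_1}\cdots L_{m_a}$. Iterating \eqref{Recursion} gives, for any training inputs,
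\begin{equation}\label{Words}
l^j_t(f;y)=\sum_{1\le|I|\le j}a^j_I(t;y)\ip{L_If,\mu_0},
\end{equation}
with coefficients that do not depend on $f$. Each letter comes with a factor $R^i$, and the indices $i\geq1$ add up to $j$. So a word of length $j$ involves only $R^1$:
\begin{equation}\label{TopWords}
a^j_I(t;y)=\int_{0<s_1<\cdots<s_j<t}R^1_{s_1}(m_1)\cdots R^1_{s_j}(m_j)\,ds\qquad\text{if }|I|=j .
\end{equation}

We isolate $\kappa_t$ with complex labels. Assume that $\{1,\ldots,\nu\}\subset B$. Let $y^\circ_1,\ldots,y^\circ_\nu$ be the $\nu$-th roots of unity, and let $y^\circ_m=0$ for all other $m$. These labels satisfy the constraints with $\Delta=\nu$, so $\nu\kappa_t=P^\nu_t(y^\circ)$. In particular $\kappa_t$ is continuous on $[0,\infty]$.

Fix $t\in(0,\infty]$ and let $S_B=\sum_{m\in B}w_m$. For a smooth function $H$ on $\R$ whose derivatives grow at most polynomially, define
\[
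\Lambda(H)=l^\nu_t\big(cH(S_B);y^\circ\big)\ \text{ in Case 1},\qquad
\Lambda(H)=l^\nu_t\big(cH(S_B)-cH(S_{B'});y^\circ\big)\ \text{ in Case 2}.
\]
Complex conjugation permutes the entries of $y^\circ$ within $B$. By Lemma \ref{L:Symmetry}, $\Lambda(H)$ is thus real when $H$ is real. The operators
\[
L_m=\frac\alpha M\big(\sigma(w_m)\partial_c+c\sigma'(w_m)\partial_{w_m}\big)
\]
do not involve $w_0$. We may therefore integrate out this variable first, which gives
\begin{equation}\label{KappaLambda}
\nu\kappa_t=\Lambda(H_{\rho,\eta}),\qquad H_{\rho,\eta}(s)=\E\,\sigma(\rho s+\eta Z).
\end{equation}
For $S=S_B$ or $S=S_{B'}$ we have
\begin{equation}\label{Structure}
L_I\big(cH(S)\big)=\sum_{a\le|I|}H^{(a)}(S)\,f_{I,a}(\theta),
\end{equation}
where the $f_{I,a}$ do not depend on $H$, grow at most polynomially, and involve only $c$ and those $w_m$ for which $m$ occurs in $I$. Since $S$ is Gaussian under $\mu_0$, dominated convergence shows that
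\begin{equation}\label{Series}
\hat\Lambda(\xi):=\Lambda(e^{i\xi s})=\sum_{a\ge0}\frac{(i\xi)^a}{a!}\Lambda(s^a),\qquad\xi\in\R .
\end{equation}
The next lemma is the key step. It shows that at suitable high frequencies one explicit term dominates all the others in $\hat\Lambda$. Put
\[
u(\xi)=\E\big[\sigma(Z)e^{i\xi Z}\big],\qquad v(\xi)=i\xi\,\E\big[\sigma'(Z)e^{i\xi Z}\big].
\]

\begin{lemma}\label{L:Fourier}
There is a sequence of points $\xi\to+\infty$ along which $|v(\xi)|\ge e^{-\xi^2/(4\nu)}$ and
\[
\hat\Lambda(\xi)=c_*\,e^{-(|B|-\nu)\xi^2/2}\,v(\xi)^\nu\,(1+o(1)),
\]
where $c_*$ is a nonzero real constant.
\end{lemma}
\begin{proof}
\emph{Choice of the sequence.} Suppose that the smooth function $U(\xi)=|u(\xi)|^2e^{\xi^2/(2\nu)}$ were bounded on $[0,\infty)$. As $U$ is even, the Fourier transform of $\sigma(s)e^{-s^2/2}$ would then have Gaussian decay. By Fourier inversion $\sigma$ would be entire, which is excluded. So $U$ is unbounded. We take the first points at which $U$ reaches the successive large integers. They tend to infinity, and at each of them $U\ge1$ and $U'\ge0$. Thus
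\[
|u|\ge e^{-\xi^2/(4\nu)},\qquad \re(u'/u)\ge-\xi/(2\nu).
\]
Gaussian integration by parts gives $v=\xi u'+\xi^2u$. Hence $\re(v/u)\ge\xi^2/2$ along the sequence. This yields $u=o(|v|)$ and, for large $\xi$, the stated lower bound on $|v|$.

\emph{Words with fewer than $\nu$ distinct letters in the block.} Apply \eqref{Structure} with $H(s)=e^{i\xi s}$ and $\xi\geq1$. Every coordinate that occurs in $S$ but not in $I$ integrates to a factor $e^{-\xi^2/2}$. So if $|I|\le\nu$ and $I$ contains at most $\nu-1$ distinct letters from the block of $S$, then
\begin{equation}\label{Negligible}
\big|\ip{L_I(ce^{i\xi S}),\mu_0}\big|\le K\xi^\nu e^{-(|B|-\nu+1)\xi^2/2}.
\end{equation}
Along our sequence $|v|^\nu\ge e^{-\xi^2/4}$, so the right side is $o\big(e^{-(|B|-\nu)\xi^2/2}|v|^\nu\big)$.

\emph{The remaining words.} These have length $\nu$ and no repeated letter. The matrix $A$ is a linear combination of the identity and the all-ones matrix, and the entries of $y^\circ$ add up to zero. Hence $R^1_s=e^{-\lambda s}y^\circ$ for some $\lambda>0$. With $T_t=\int_0^te^{-\lambda s}ds\in(0,\infty)$, formula \eqref{TopWords} becomes
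\[
a^\nu_I=\frac{T_t^\nu}{\nu!}\,y^\circ_{m_1}\cdots y^\circ_{m_\nu}.
\]
So only the $\nu!$ orderings of $\{1,\ldots,\nu\}$ contribute, each with weight $(-1)^{\nu-1}T_t^\nu/\nu!$. They contain no letter from $B'$, so for $S=S_{B'}$ they are covered by \eqref{Negligible}. Let $S=S_B$. As no letter is repeated, each $\partial_{w_m}$ acts only on the exponential. Integrating out $w_m$ then replaces $L_m$ by $\frac\alpha M(u\partial_c+vc)$, and so
\[
\ip{L_I(ce^{i\xi S_B}),\mu_0}=\Big(\frac\alpha M\Big)^\nu e^{-(|B|-\nu)\xi^2/2}\;\E\Big[\big((u\partial_c+vc)^\nu c\big)\big|_{c=C}\Big].
\]
The expectation is a homogeneous polynomial of degree $\nu$ in $(u,v)$, in which $v^\nu$ has the coefficient $\E C^{\nu+1}$. This coefficient is positive in Case 1, because $\nu+1$ is even, and it is nonzero by assumption in Case 2. Since $u=o(|v|)$, the lemma follows with $c_*=(-1)^{\nu-1}(\alpha T_t/M)^\nu\,\E C^{\nu+1}$.
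\end{proof}

\begin{lemma}\label{L:Nonzero}
For each $t\in(0,\infty]$ we have $\kappa_t\ne0$ for almost every $(\rho,\eta)$.
\end{lemma}
\begin{proof}
We have
\[
H_{\rho,\eta}(s)=\frac1{\sqrt{2\pi}\,\eta}\int_\R\sigma(x)e^{-(x-\rho s)^2/(2\eta^2)}dx .
\]
Fix a point of $\R\times(0,\infty)$ and a number $\delta>0$. For $(\rho,\eta)$ in a small enough complex neighborhood of the point, this function and its first $\nu$ derivatives in $s$ are holomorphic in $(\rho,\eta)$ and bounded by $Ke^{\delta s^2}$ for real $s$. Taking $\delta$ small and using \eqref{Words} and \eqref{Structure}, we see that $\Lambda(H_{\rho,\eta})$ is real analytic on $\R\times(0,\infty)$. By \eqref{KappaLambda} it suffices to show that it is not identically zero.

Suppose that it is. Differentiating $a$ times in $\rho$ at $\rho=0$ gives
\[
\Lambda(s^a)\,\E\,\sigma^{(a)}(\eta Z)=0\qquad\text{for all }a\ge0\text{ and }\eta>0 .
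\]
By uniqueness for the Laplace transform, the second factor vanishes for all $\eta$ only if the even part of $\sigma^{(a)}$ is zero. That part is $\sigma_e^{(a)}$ for even $a$ and $\sigma_o^{(a)}$ for odd $a$. The numbers $\Lambda(s^a)$ are real, so \eqref{Series} yields
\begin{equation}\label{Dichotomy}
\sigma_e\text{ is not a polynomial}\ \Rightarrow\ \re\hat\Lambda\equiv0,\qquad
\sigma_o\text{ is not a polynomial}\ \Rightarrow\ \im\hat\Lambda\equiv0 .
\end{equation}
A polynomial with bounded derivative is affine, and $\sigma$ is not a polynomial. There are therefore three possibilities.
\begin{itemize}
\item Neither part is a polynomial. Then $\hat\Lambda\equiv0$, contradicting Lemma \ref{L:Fourier}.
\item The part $\sigma_o$ is linear and $\sigma_e$ is not a polynomial. Then $\im v=\xi\,\E[\sigma_o'(Z)\cos\xi Z]=O(\xi e^{-\xi^2/2})$, which is $o(|v|)$ along the sequence of Lemma \ref{L:Fourier}. Hence $\re\hat\Lambda(\xi)\ne0$ far along the sequence, contradicting \eqref{Dichotomy}.
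\item The part $\sigma_e$ is constant and $\sigma_o$ is not a polynomial. The network is then not skew, so we are in Case 1 and $\nu$ is odd. As $\sigma'$ is even, $v$ and $v^\nu$ are purely imaginary. Hence $\im\hat\Lambda(\xi)\ne0$ far along the sequence, again contradicting \eqref{Dichotomy}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Moments}]
Note that $\sqrt N\eps^\nu=N^{\nu(\gamma-\gamma_\nu)}$. Lemma \ref{L:PowerSums}, applied at time $t_N$, and Proposition \ref{P:Expansion} with $p=\nu$ give
\[
N^{\gamma-1/2}h^N_{t_N}(\psi)=N^{\nu(\gamma-\gamma_\nu)}\big(\kappa_t\Delta+o_P(1)\big)+G^N_{t_N}+o_P(1).
\]
Here $\kappa_t\Delta\neq0$ by Lemma \ref{L:Nonzero}, and $G^N_{t_N}$ converges in law to $N(0,\Sigma_t^2)$. So \eqref{Profile} holds along every subsequence on which $N^{\nu(\gamma-\gamma_\nu)}$ converges in $[0,\infty]$, and hence along the whole sequence.
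\end{proof}

\begin{remark}\label{R:One}
The order $\nu=1$ is elementary. Let $B=\{m\}$ and $\psi=\phi_{x_B}$, and suppose that $M=1$ or that $\sigma$ is odd. Then $A$ is a multiple of the identity and $\ip{L_{m'}\psi,\mu_0}=0$ for $m'\ne m$. So for $t>0$, $P^1_t(y)$ is a positive multiple of $\ip{L_m\psi,\mu_0}y_m$. As $(\rho,\eta)\to(1,0)$ we have $\ip{L_m\psi,\mu_0}\to A_{mm}>0$. For $(\rho,\eta)$ near $(1,0)$, formula \eqref{Profile} thus holds with $\nu=1$, $\Delta=y^{(m)}$ and $\kappa_t>0$.
\end{remark}

\subsection{Proofs of Corollaries \ref{C:Sharp} and \ref{C:Staircase}}

\begin{lemma}\label{L:Labels}
Let $\nu\ge2$, and let $q$ be a nonzero polynomial in $z$ of degree at most $\nu$. In each case of Theorem \ref{T:Moments} there are blocks, and labels affine in $z$, that satisfy the constraints with $\Delta=q(z)$ for all $z$. The same blocks serve for $-q$.
\end{lemma}
\begin{proof}
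We use the classical polarization identity
\[
\sum_{s\in\{-1,1\}^\nu}s_1\cdots s_\nu\,(s_1u_1+\cdots+s_\nu u_\nu)^j=\begin{cases}0,&j<\nu,\\2^\nu\nu!\,u_1\cdots u_\nu,&j=\nu.\end{cases}
\]
Write each monomial of $q$ as $2^\nu\nu!\,u_1\cdots u_\nu$, where each $u_i$ is a constant or a multiple of a coordinate of $z$. Put the affine function $\sum_is_iu_i$ in a first list if $s_1\cdots s_\nu=1$, and in a second list otherwise. Do this for all monomials. The two lists have the same length, which is at least $2^{\nu-1}\ge\nu$. Their power sums agree below order $\nu$ and differ by $q$ at order $\nu$.

In Case 2 the two lists are the labels of $B$ and $B'$. In Case 1 the labels of $B$ are the first list together with the negatives of the second. Exchanging the lists replaces $q$ by $-q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Sharp}]
The necessity in (a) and the upper bound in (b) are Theorem \ref{T:Lower}. For the converse let $j\ge1$, with $j$ odd in the symmetric case. Let $q$ be a polynomial of degree at most $j$ without zeros on the cube. Use Lemma \ref{L:Labels} and Theorem \ref{T:Moments} at order $j$, or Remark \ref{R:One} with the single label $q(z)$ if $j=1$. The number $\kappa_t$ does not depend on the labels, so we can arrange that $\Delta=\sign(\kappa_t)q$. The resulting experiment computes $\sign q$ for every $\gamma>\gamma_j$.

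For (a), take $j=D(F)$ and $q$ with $Fq>0$. For (b), let $j$ be $\nu$, rounded down to an odd integer in the symmetric case, and let $q$ attain $\agr_j(F)$. Adding a small constant removes any zeros of $q$ without reducing its agreement with $F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Staircase}]
Let $n_0$ be the size of the test set. Define the order of a test input $x$ as the least $j$ with $l^j_t(\phi_x;\hat Y)\neq0$, and as $\infty$ if there is no such $j$. Suppose that $x$ has order $j$, and put $\gamma_\infty=1$. If $\gamma<\gamma_j$, apply Proposition \ref{P:Expansion} with the $p$ for which $\gamma\in[\gamma_p,\gamma_{p+1})$. The sum in \eqref{Expansion} vanishes, so the probability of a correct sign tends to $1/2$. If $\gamma>\gamma_j$, apply it with $p=j$. The probability tends to $1$ or $0$, according to whether the first nonzero coefficient has the sign of the test label. Thus each test input of finite order $j$ contributes $\pm1/(2n_0)$ to $J_j$. For a symmetric network, finite orders are odd by Lemma \ref{L:Symmetry}.

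Conversely, let $\sigma=\tanh$, and choose $n_0$ so that all the numbers $2n_0|J_j|$ are integers. Their sum is at most $n_0$. Use $n_0$ disjoint blocks of orthonormal inputs, each with its own test input $x_B$ and its own $(\rho,\eta)$. By Lemmas \ref{L:PowerSums}, \ref{L:Nonzero} and \ref{L:Labels} with $q=1$, and by Remark \ref{R:One}, we can give order $j$ to exactly $2n_0|J_j|$ test inputs for each odd $j$. Choose their test labels so that their contributions have the sign of $J_j$. Give the remaining blocks zero labels. All the coefficients at $x_B$ are odd in the labels of $B$, as shown in the proof of Lemma \ref{L:PowerSums}, so the remaining test inputs have order $\infty$.
\end{proof}

\section{Proof of Theorem \ref{T:Generic}: Generic Inputs}\label{A:Generic}

Both activations have the form $\sigma(s)=a_0+a_1\tanh(a_2s)$ with $a_1a_2\neq0$. Put $T_m=\tanh(a_2wx^{(m)})$. Since the inputs are linearly independent over $\mathbb{Q}$, distinct monomials in the functions $\exp(2a_2wx^{(m)})$ are exponentials with distinct frequencies. Such exponentials are linearly independent over the polynomials in $w$. Each $T_m$ is a M\"obius transform of $\exp(2a_2wx^{(m)})$, so the functions
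\[
w_1,\ldots,w_d,\ T_1,\ldots,T_M
\]
are algebraically independent. In particular the $\phi_m$ are linearly independent, and $A$ is positive definite. The same argument, applied to arbitrarily large sets of inputs, shows that the space of queries is infinite dimensional.

The ring $\R[w,T]$ contains $\sigma(wx^{(m)})$ and $\sigma'(wx^{(m)})=a_1a_2(1-T_m^2)$. By algebraic independence each of its elements has a well defined degree in $w$. The ring is closed under differentiation, and differentiation does not raise this degree.

\subsection{Densities of the Coefficients}
We have
\[
L_m=\frac\alpha M\big(\sigma(wx^{(m)})\partial_c+c\,X_m\big),\qquad X_m=\sigma'(wx^{(m)})\,x^{(m)}\cdot\nabla_w .
\]
The adjoint of $X_m$ with respect to the Gaussian measure is
\[
X_m^*g=v_m\,g-x^{(m)}\cdot\nabla_w\big(\sigma'(wx^{(m)})g\big),\qquad v_m=a_1a_2\,(wx^{(m)})(1-T_m^2).
\]
Only the first term raises the degree in $w$. Expand $L_I$ into $2^{|I|}$ products of an operator in $c$ and an operator in $w$, and integrate by parts in $w$. This gives
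\[
\ip{L_I\phi_x,\mu_0}=\E[\sigma(Wx)g_I(W)],
\]
where $g_I\in\R[w,T]$ does not depend on $x$ and has degree at most $|I|$ in $w$. Its part of degree $|I|$ arises only from choosing $cX_m$ for every letter, and it equals $(\alpha/M)^{|I|}\,\E C^{|I|+1}\prod_iv_{m_i}$. This does not depend on the order of the letters. By \eqref{Words} and \eqref{TopWords},
\[
l^j_t(\phi_x;y)=\E[\sigma(Wx)g_j(W;y)],
\]
where $g_j$ is homogeneous of degree $j$ in $y$, has degree at most $j$ in $w$, and has the degree $j$ part
\begin{equation}\label{TopPart}
\frac{(\alpha/M)^j\,\E C^{j+1}}{j!}\,\big(v\cdot\Theta y\big)^j,\qquad \Theta=\int_0^te^{-As}ds .
\end{equation}
The matrix $\Theta$ is invertible.

\subsection{Surjectivity}
Let $\mathcal H_j$ be the space of real homogeneous polynomials of degree $j$ on $\R^M$. Suppose that the linear map $\psi\mapsto(P^1_t,P^3_t,\ldots,P^\nu_t)$ is not onto $\mathcal H_1\oplus\mathcal H_3\oplus\cdots\oplus\mathcal H_\nu$. Then there are linear functionals $\Xi_i$ on $\mathcal H_i$, for odd $i\le\nu$ and not all zero, such that $g=\sum_i\Xi_ig_i$ satisfies
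\[
\E[\sigma(Wx)g(W)]=0\qquad\text{for all }x\in\R^d .
\]
Here $\Xi_i$ acts on the variable $y$. Differentiate along rays at $x=0$. All Taylor coefficients of odd order of $\tanh$ are nonzero, so $g$ is orthogonal to $(wx)^a$ for all $x$ and all odd $a$. These functions span the odd polynomials. By completeness of the Hermite polynomials and continuity, the odd part of $g$ vanishes identically.

Let $j$ be the largest index with $\Xi_j\neq0$. The reflection $w\mapsto-w$ acts on $\R[w,T]$ by $(w,T)\mapsto(-w,-T)$ and preserves the degree in $w$. Since $j$ is odd, \eqref{TopPart} is odd under this reflection, and $\E C^{j+1}>0$. Taking the degree $j$ part of the odd part of $g$, we find that
\[
\Xi_j\big[y\mapsto(v\cdot\Theta y)^j\big]=0
\]
as a polynomial in the independent variables $w$ and $T$. Fix $w$ with $wx^{(m)}\ne0$ for all $m$, and let $T$ vary. Then $v$ ranges over a set with nonempty interior, so the identity holds for all $v\in\R^M$. The $j$-th powers of linear forms span $\mathcal H_j$, and $\Theta$ is invertible. Hence $\Xi_j=0$, which is a contradiction.

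The map is therefore onto. Its kernel is infinite dimensional, so by adding an element of the kernel we can ensure that $\psi$ is not in the span of the $\phi_m$. This gives Assumption \ref{ass1}(iii).

For the last assertion, let $\nu=D(F)$, and let $q$ have degree at most $\nu$ with $Fq>0$. Using the last coordinate, homogenize $q$ to an element $q_\nu\in\mathcal H_\nu$ with $q_\nu(z,1)=q(z)$. Take $q_j=0$ for odd $j<\nu$. The even coefficients vanish by Lemma \ref{L:Symmetry}. For the corresponding query, Proposition \ref{P:Expansion} gives
\[
N^{\gamma-1/2}h^N_t(\psi)=N^{\nu(\gamma-\gamma_\nu)}\big(q(z)+o_P(1)\big)+O_P(1).
\]
With $t_N=t$ and $\vartheta_N=0$, this query computes $F$ for every $\gamma>\gamma_\nu$. The converse is Theorem \ref{T:Lower}(b). \qed

\end{document}
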